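# Sufficient Dimension Reduction With Missing Predictors, Without Working Models, Linearity, or Global Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Lu (2008) showed that the central subspace can be estimated at the root-$n$ rate when some predictors are missing at random. Their theorem requires a correct parametric model for the missingness probability or for two conditional moments, a positive probability of complete observation everywhere, and the linearity condition. In this article, we obtain the same rate, in fixed dimension, with none of these requirements. The probability of complete observation may be any measurable function whose reciprocal is integrable on one window of the always observed variables, and it may vanish elsewhere. We assume instead that the predictor density is smooth with summable derivative bounds, that the joint density is positive and every direction of the subspace is active on the window, and that the conditional density of the response is Hölder of order $s>(k+1)/2$. Here $k$ is the dimension of the part of the subspace that involves no incomplete predictor. For a single index involving an incomplete predictor, $k=0$ and Lipschitz continuity suffices, however many variables drive the missingness. When $k$ is below both the structural dimension and the number of complete predictors, we show that the root-$n$ rate is unattainable in the minimax sense for $s<(k+1)/2$, even with normal predictors, and that linearity cannot replace smoothness of the predictor density.

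KEY WORDS: Balancing weights; Central subspace; Minimax lower bound; Missing at random; Missing covariates; Positivity.

## 1. INTRODUCTION

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a few linear combinations that carry all its information about a response $Y$. Its target is the central subspace $S=S_{Y|X}$, the smallest subspace whose projection $\Pi_S$ satisfies $Y\perp\!\!\!\perp X\mid \Pi_SX$ (Cook 1998). We assume that $S$ exists and has dimension $d\ge1$. The best known estimator is sliced inverse regression (SIR; Li 1991). It relies on the linearity condition, that $E(X\mid\Pi_SX)$ is affine.

Suppose that $X=(X_1^T,X_2^T)^T$, where $X_1\in\mathbb R^{p_1}$ is always recorded and $X_2\in\mathbb R^{p_2}$ is fully recorded only when an indicator $R$ equals 1. Write $O=(Y,X_1^T)^T$ and $\pi(O)=P(R=1\mid O)$. The predictors are missing at random (MAR) if $R\perp\!\!\!\perp X_2\mid O$. Under MAR, Li and Lu (2008) combined SIR with the augmented inverse probability weighting of Robins, Rotnitzky, and Zhao (1994). Their estimator, AIPW–SIR, is $\sqrt n$-consistent if one of two parametric specifications is correct.

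Later work has relaxed the parametric part. Zhu, Wang, and Zhu (2012) used nonparametric imputation when $\pi$ depends on $Y$ alone, and parametric imputation otherwise. Yang and Wang (2019) obtained a $\sqrt n$-consistent version of SIR by kernel imputation after a preliminary reduction of the conditioning variables. These methods rebuild a full-data matrix. They therefore impute over the whole range of $O$, and for SIR they need linearity. With complete data, linearity can be avoided (Ma and Zhu 2012; Yuan, Xu, Kpotufe, and Hsu 2023).

In the general theory of missing data, Hirshberg and Wager (2021) estimate a mean at the root-$n$ rate assuming only $E(1/\pi)<\infty$ about $\pi$, provided the imputation function lies in a given Donsker class. For Hölder classes of functions of $O$, this calls for smoothness above $(p_1+1)/2$. For a mean, that requirement cannot be lowered when $\pi$ is arbitrary (Robins, Tchetgen Tchetgen, Li, and van der Vaart 2009).

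In this article, we show that the central subspace is an easier target. Let the columns of $\Gamma=(\Gamma_1^T,\Gamma_2^T)^T$ be a basis of $S$, and put

$$k=\dim\{\gamma\in S:\gamma_2=0\}=d-\operatorname{rank}(\Gamma_2).$$

Our contributions are threefold.

First, we construct a $\sqrt n$-consistent estimator of $S$ that needs no working model, no linearity, and no smoothness of $\pi$. It needs complete cases only on one window, on which all directions of $S$ are active. To our knowledge, no earlier root-$n$ result for this problem has these features.

Second, when the predictor density is smooth, the conditional density of $Y$ needs only smoothness $s>(k+1)/2$. This threshold does not involve $p_1$, and the estimator does not use $s$ or $k$.

Third, for $k<\min(d,p_1)$, we prove that the threshold cannot be lowered and that linearity cannot substitute for the smoothness of the predictor density.

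Our smoothness conditions are not implied by those of Li and Lu. We therefore also give a combined estimator that retains their guarantee and remains $\sqrt n$-consistent, under our conditions, when both working models are wrong.

Several ingredients are borrowed. The weights are minimax balancing weights (Zubizarreta 2015; Hirshberg and Wager 2021). Huling and Mak (2020) balance characteristic functions, and our Fourier norm is of the kind used by Barron (1993). Integration by parts underlies average derivative estimation (Härdle and Stoker 1989), score matching (Hyvärinen 2005), and the Stein-type method of Tian (2026). The use of a family of response transformations follows Yin and Li (2011). The lower bounds use the mixture method of Robins and Ritov (1997) and Robins et al. (2009).

The article proceeds as follows. Section 2 develops the estimator and its asymptotic properties. Section 3 gives examples and the lower bounds, and Section 4 contains a discussion. The proofs of the lemmas and theorems are in the Appendix.

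## 2. LOCALLY BALANCED ESTIMATION WITH MISSING PREDICTORS

### 2.1 The AIPW–SIR Theorem

AIPW–SIR fits a parametric model for $\pi$ and parametric models for $E(X_2\mid O)$ and $E(X_2X_2^T\mid O)$. Theorem 1 of Li and Lu (2008) assumes the following:

- $\pi>0$ everywhere, and the linearity condition;
- fourth-moment and variation bounds, their conditions (i)–(iv);
- a correct model for $\pi$ or correct models for both moments, their condition (v);
- MAR, their condition (vi).

It concludes that AIPW–SIR is $\sqrt n$-consistent for $S$. As usual for SIR, it is understood that $\operatorname{Cov}\{E(X\mid Y)\}$ has rank $d$.

The proof estimates the mean and covariance of $X$. Without positivity these need not be identified, as when $X_2$ is inactive and is never recorded for some range of $X_1$. We use a local property of $S$ instead. Let $f(y\mid x)$ be the conditional density of $Y$, let $q$ be the density of $X$, and put $g=fq$. Since $f$ is constant along $S^\perp$, integration by parts gives

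$$E\{\partial_vu(Y,X)+\sigma_v(X)u(Y,X)\}=0,\qquad \sigma_v=\partial_v\log q,\quad v\in S^\perp, \tag{1}$$

for smooth $u$ with compact support on which $q$ is smooth and positive. Here $\partial_v$ is the derivative in $x$ along $v$. If $u$ is orthogonal to $\sigma_v$ for all $v$, then $E\nabla_xu\in S$. We need to estimate expectations on a window and to construct such functions $u$.

### 2.2 Balancing Weights on a Window

A *window* consists of a finite union $\mathcal Y$ of open intervals, an open rectangle $\mathcal X=\mathcal X_1\times\mathcal X_2$, and two nonzero, nonnegative functions $a\in C_c^\infty(\mathcal Y)$ and $b\in C_c^\infty(\mathcal X)$ such that $\mathcal D=\{b>0\}$ is convex. The sets are bounded, and we rescale each coordinate so that $\mathcal Y\times\mathcal X\subset(-3,3)^{1+p}$. Put $\mathcal B=\mathcal Y\times\mathcal X_1$ and $e_\omega(o)=\exp(\mathrm i\,\omega^To)$.

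Given $n$ iid observations, consider real weights that vanish unless $R_i=1$ and $O_i\in\mathcal B$. Their imbalance is

$$\Delta(w)=\sup_{\omega\in\mathbb Z^{1+p_1}}\frac{\big|n^{-1}\sum_i\{w_i-1_{\mathcal B}(O_i)\}e_\omega(O_i)\big|}{\log(2+|\omega|)}.$$

Let $\hat w$ be the unique minimizer in the strictly convex problem

$$\kappa^2=\min_w\Big\{n\Delta(w)^2+n^{-1}\sum_iw_i^2\Big\}. \tag{2}$$

We write $\hat Eu=n^{-1}\sum_i\hat w_iu(Y_i,X_i)$. The incomplete cases enter through $\Delta$.

### 2.3 The Estimator

Let $K\ge0$ be a nonzero smooth function supported in the unit ball of $\mathbb R^p$. Let $U(z)$ be the vector of monomials of degree less than $\ell$, and set

$$\ell=8p+6,\qquad \eta=n^{-1/(14p+12)},\qquad\text{so that }\ \eta^{\ell-p}=\eta^{7p+6}=n^{-1/2}.$$

With $K_\eta(z)=\eta^{-p}K(z/\eta)$ and $U_\eta(z)=U(z/\eta)$, define the local polynomial smoother

$$\hat G(x)=\hat E\{a(Y)K_\eta(X-x)U_\eta(X-x)U_\eta(X-x)^T\},$$

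$$\hat H(x,x')=U(0)^T\hat G(x)^{-1}U_\eta(x'-x)K_\eta(x'-x).$$

The Moore–Penrose inverse is used if necessary. For $\tau=(\tau_0,\tau_1)\in[0,1]^{1+p}$, let $\phi_\tau(y,x)=a(y)b(x)\exp(\tau_0y+\tau_1^Tx)$ and

$$\hat c_\tau(x')=\hat E\{\phi_\tau(Y,X)\hat H(X,x')\},\qquad \hat u_\tau(y,x)=\phi_\tau(y,x)-a(y)\hat c_\tau(x). \tag{3}$$

The smoother is applied here in transposed form. This makes $\hat u_\tau$ nearly orthogonal, under $\hat E$, to every smooth function of $X$, even when $f$ is not differentiable.

The calculation can be summarized as follows.

1. Obtain the weights from (2) and the residuals from (3).
2. Compute $\hat\beta_\tau=\hat E\nabla_x\hat u_\tau$ and $\hat M=\int_{[0,1]^{1+p}}\hat\beta_\tau\hat\beta_\tau^T\,d\tau$.
3. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ be the eigenvalues of $\hat M$, and let $\hat d$ be the number that exceed $n^{-1/2}$.
4. Let $\hat S$ be the span of the first $\hat d$ eigenvectors.

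### 2.4 Asymptotic Properties

For $s=j+\alpha$, with $j$ an integer and $0<\alpha\le1$, the $C^s$ norm bounds the derivatives up to order $j$ and the $\alpha$-Hölder constants of those of order $j$. On a finite union of rectangles we take the largest of the norms. Put $Q_z=\mathcal X_1\times\{z+(-1,1)^{p_2}\}$ for $z\in\mathbb Z^{p_2}$. The dimensions $p_1,p_2\ge1$ are fixed, and we use four conditions.

**(C1)** $R\perp\!\!\!\perp X_2\mid O$.

**(C2)** $E\{1_{\mathcal B}(O)/\pi(O)\}<\infty$.

**(C3)** The density $g$ is bounded away from zero on $\mathcal Y\times\mathcal X$, and $q$ is infinitely differentiable on $\mathcal X_1\times\mathbb R^{p_2}$. For some $s>(k+1)/2$ and every $m$,

$$\sum_z\|f\|_{C^s(\mathcal Y\times Q_z)}\|q\|_{C^m(Q_z)}<\infty .$$

**(C4)** For every nonzero $v\in S$, there are $y,y'$ with $a(y)a(y')>0$ such that $f(y\mid x)/f(y'\mid x)$ is nonconstant on some segment in $\mathcal D$ parallel to $v$.

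Nothing is assumed about $\pi$ outside $\mathcal B$. Condition (C4) says that each direction of $S$ affects the regression within the window; Section 3.1 gives sufficient conditions.

Decreasing $s$ if necessary, we take $s<(k+2)/2$. Let $\|u\|_m$ be the supremum of the $C^s$ norms of $u$ and of its derivatives of order at most $m$ along unit vectors in $S^\perp$. Fix a compact set $\mathcal K\subset\mathcal Y\times\mathcal X$.

**Lemma 1.** Assume (C3), and let $u$ be supported in $\mathcal K$ with $\|u\|_{p_1}<\infty$. Then $\psi_u(o)=E\{u(Y,X)\mid O=o\}$ has an expansion $\sum_\omega\psi_\omega e_\omega$ on $\mathcal B$ with

$$\sum_\omega|\psi_\omega|\log(2+|\omega|)\le C\|u\|_{p_1}.$$

The reason is that integrating out $X_2$ makes $\psi_u$ smooth in all but $k+1$ directions. The Fourier norm exploits this without knowing the directions.

**Lemma 2.** Assume (C1).

1. Under (C2), $E\kappa^2\le C\,E\{1_{\mathcal B}(O)/\pi(O)\}$.
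2. Under (C3), for nonrandom $u$ as in Lemma 1 and any $\kappa_0>0$,
$$E\big[|\hat Eu-Eu|^2\,1\{\kappa\le\kappa_0\}\big]\le C(1+\kappa_0^2)\|u\|_{p_1}^2/n.$$

For comparison with the lower bounds, we allow the law to change with $n$. Let $P$ satisfy (C1)–(C4). We say that laws $P_n$ *approach* $P$ if they satisfy (C1)–(C3) with a common $s$ and common bounds, they have the same $d$ and $k$ as $P$, their densities $g_n$ converge to $g$ uniformly on $\mathcal Y\times\mathcal X$, and $\Pi_{S_n}\to\Pi_S$. Their missingness probabilities need not converge.

**Theorem 1.** Assume (C1)–(C4). Then

1. $P(\hat d=d)\to1$;
2. $\|\Pi_{\hat S}-\Pi_S\|=O_p(n^{-1/2})$.

Both conclusions remain true, with $S_n$ in place of $S$, when the $n$ observations are drawn from laws $P_n$ that approach $P$.

**Remark 1.** If $\Gamma_2$ has full column rank, then $k=0$ and any $s>1/2$ suffices. This includes every single-index model in which an incomplete predictor is active.

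**Remark 2.** No moment of $X$ or $Y$ is assumed to exist. The theorem also covers directions that SIR misses, such as those of symmetric regressions.

**Remark 3.** A categorical response can be coded by integers and perturbed by independent noise whose density is smooth, positive at 0, and supported in $(-1/2,1/2)$. This changes neither $S$ nor MAR. One then takes $\mathcal Y$ to be a union of short intervals around the codes.

### 2.5 Choice of the Window and Combination With AIPW–SIR

The region where complete cases occur need not be known. Given a sequence of windows, let $\kappa_j$ be the value of $\kappa$ for the $j$th, and use the first window $\hat\jmath$ that minimizes $j+\kappa_j$.

**Corollary 1.** Assume (C1). If every listed window satisfies (C3) and (C4), and at least one satisfies (C2), then conclusions 1 and 2 of Theorem 1 hold for the selected window.

*Proof.* By Lemma 2, $\hat\jmath+\kappa_{\hat\jmath}=O_p(1)$. The proof of Theorem 1 uses (C2) only to obtain $\kappa=O_p(1)$. Its bounds therefore hold for each fixed $j$ on the event $\{\kappa_j\le\kappa_0\}$. Take a union over $j\le\kappa_0$, and then let $\kappa_0$ grow. ∎

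Next, let $\hat\pi_i$ and $\hat\psi_i$ be the fitted values of the working models of Li and Lu for $R_i$ and for $F_i=(X_{2i},X_{2i}X_{2i}^T)$. Suppose that they differ from their square-integrable limits $\pi^*(O_i)$ and $\psi^*(O_i)$ by $O_p(n^{-1/2})$ in mean absolute value, as for regular parametric fits. Condition (v) says that $\pi^*=\pi$ or $\psi^*=E(F\mid O)$. Following Stute (1997), define

$$T_\pi=\sup_o\Big|n^{-1}\sum_i(R_i-\hat\pi_i)1\{O_i\le o\}\Big|,\qquad T_\psi=\sup_o\Big\|n^{-1}\sum_iR_i(F_i-\hat\psi_i)1\{O_i\le o\}\Big\|.$$

The combined estimator is AIPW–SIR if $\min(T_\pi,T_\psi)\le n^{-1/4}$, and $\hat S$ otherwise.

**Corollary 2.** Assume the hypotheses of Section 2.1 other than (v), and the above convergence of the fitted values. If either (v) or (C2)–(C4) holds, then the combined estimator is $\sqrt n$-consistent.

*Proof.* Indicators of orthants multiplied by a fixed square-integrable variable form a Donsker class. Each statistic is therefore within $O_p(n^{-1/2})$ of its population version. By MAR and $\pi>0$, that version is zero exactly when the corresponding model is correct. With probability tending to one, the rule selects AIPW–SIR if (v) holds and $\hat S$ if it fails. Apply the theorem of Li and Lu in the first case and Theorem 1 in the second. ∎

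## 3. EXAMPLES AND LOWER BOUNDS

### 3.1 Examples

Suppose that $f$ is positive and real analytic on $\mathbb R^{1+p}$. Then (C4) holds for every window. Indeed, ratios that are constant along $v$ on the window are then constant along $v$ everywhere. Since $f$ integrates to one in $y$, it is itself constant along $v$, and so $v\perp S$.

Consider $Y=m(\Gamma^TX)+\epsilon$, with $m$ a polynomial, $\epsilon$ an independent normal error, and $X$ a finite mixture of nonsingular normal vectors. This includes model (11) of Li and Lu, and in general it violates linearity. The derivatives of $f$ grow at most polynomially, so every window satisfies (C3). List one window for each rectangle with rational corners. Corollary 1 then gives the root-$n$ rate under *every* MAR mechanism for which $\pi$ is bounded away from zero on some nonempty open set.

The same conclusion holds for $Y=|\gamma^TX|+\epsilon$, with $\gamma_2\ne0$ and $X$ multivariate Cauchy. Here $k=0$ and $f$ is bounded and Lipschitz. Condition (C4) holds because $\log\{f(y\mid x)/f(y'\mid x)\}$ is a nonconstant affine function of $|\gamma^Tx|$ for $y\ne y'$.

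### 3.2 Necessity of the Smoothness Conditions

The next result shows that neither smoothness requirement in (C3) can be discarded, even when complete cases are plentiful everywhere. We use the spectral norm, and the infimum below is over all estimators based on the observed data.

**Theorem 2.** Let $0\le k<\min(d,p_1)$ and $d-k\le p_2$. In each of the following two cases there are sets $\mathcal P_n$ of MAR laws, with these values of $d$ and $k$ and with $1/4\le\pi\le3/4$, such that

$$\liminf_{n\to\infty}\ \inf_{\tilde S}\ \sup_{P\in\mathcal P_n}P\big(\|\Pi_{\tilde S}-\Pi_S\|\ge n^{-\rho}/3\big)\ge\frac12 .$$

1. Here $0<s<(k+1)/2$ and $\max\{1/4,\,2s/(2s+k+1)\}<\rho<1/2$. The predictors are standard normal, and $f$ is bounded in $C^s$. Every sequence $P_n\in\mathcal P_n$ meets all the requirements for approaching a fixed law, except $s>(k+1)/2$.
2. Here $1/4<\rho<1/2$. Each derivative of $f$ is bounded uniformly in $n$, and the linearity condition holds. The predictor density is within a factor of 2 of the standard normal density, but need not be smooth.

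Thus, for these configurations, $(k+1)/2$ is the critical smoothness for root-$n$ estimation. Part 2 also shows that condition (v) cannot simply be deleted in the setting of Li and Lu, whatever estimator is used, if the rate is to hold uniformly.

## 4. DISCUSSION

We have shown that, for a smooth predictor density and a sufficiently regular conditional density, complete cases on a single informative window determine the central subspace at the parametric rate. The smoothness required depends only on the number of directions that avoid the incomplete predictors.

The results concern rates in fixed dimension. The polynomial degree and bandwidth were chosen to keep the proof short. They are far too conservative for routine use, and we make no claim about finite-sample performance or efficiency. We have not settled the boundary case $s=(k+1)/2$, the exact rate below it, or the necessity of the threshold when $k=\min(d,p_1)$. We also do not know whether (C2) can be weakened to allow sets $\{\pi>0\}$ that have positive measure but empty interior.

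## APPENDIX: PROOFS

Constants $C$ do not depend on $n$, $\eta$, or $\tau$, and they are uniform along laws that approach $P$. We write $\langle\omega\rangle=1+|\omega|$ and use two standard facts.

- Each norm $\|\cdot\|_m$ is submultiplicative up to a constant. It is controlled under averages of translates, and under reciprocals of functions bounded away from zero.
- A set that is bounded in $C^s$ and has common compact support is bounded in the Sobolev space $H^{s'}$ for $s'<s$.

### A.1 Proof of Lemma 1

Derivatives along $S^\perp$ pass through $f$ and fall on $q$. By (C3), the sum over $z$ of the norms $\|g\|_m$ on $\mathcal Y\times Q_z$ is finite for every $m$.

For $F=g$ or $F=ug$, write $\bar F(o)=\int F(o,x_2)\,dx_2$. If $v=(v_1,v_2)\in S^\perp$, translation of $x_2$ gives

$$\bar F(y,x_1+tv_1)=\int F(y,x+tv)\,dx_2 .$$

Hence the derivative of $\bar F$ along $(0,v_1)$ is $\overline{\partial_vF}$, and the same holds for repeated derivatives.

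Let $V=\{(0,v_1):v\in S^\perp\}\subset\mathbb R^{1+p_1}$. A vector $\gamma_1$ is orthogonal to all such $v_1$ exactly when $(\gamma_1,0)\in S$. Therefore $\dim V^\perp=k+1$. Each unit vector of $V$ comes from some $v\in S^\perp$ with $|v|\le C$. This bound is uniform along approaching laws, because $\Pi_{S_n}$ converges and the map $v\mapsto v_1$ on $S_n^\perp$ has constant rank.

Now $\psi_u=\overline{ug}/\bar g$ has compact support in $\mathcal B$, and $\bar g$ is bounded below on $\mathcal B$. It follows that $\psi_u$ and its derivatives of order at most $p_1$ along unit vectors of $V$ have $C^s$ norm at most $C\|u\|_{p_1}$. The set $\mathcal B$ lies inside a period cell of the functions $e_\omega$. For $(k+1)/2<s''<s'<s$, we obtain

$$\sum_\omega|\psi_\omega|^2\langle\omega\rangle^{2s'}\langle\Pi_V\omega\rangle^{2p_1}\le C\|u\|_{p_1}^2 .$$

On the other hand,

$$\sum_\omega\frac{\log^2(2+|\omega|)}{\langle\omega\rangle^{2s'}\langle\Pi_V\omega\rangle^{2p_1}}\le C\int_{V^\perp}\langle\xi\rangle^{-2s''}d\xi\int_V\langle\xi\rangle^{-2p_1}d\xi<\infty .$$

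The Cauchy–Schwarz inequality completes the proof. ∎

### A.2 Proof of Lemma 2

For part 1, take the feasible weights $w_i^*=R_i1_{\mathcal B}(O_i)/\pi(O_i)$, and put $\xi_i=w_i^*-1_{\mathcal B}(O_i)$. Then $E(\xi_i\mid O_i)=0$ and $E\xi_i^2\le Ew_i^{*2}=E(1_{\mathcal B}/\pi)$.

Let $\epsilon_i$ be independent random signs. Given the data, Hoeffding's inequality and a union bound show that, for $t\ge1$,

$$P\bigg\{\sup_\omega\frac{|\sum_i\epsilon_i\xi_ie_\omega(O_i)|}{\log(2+|\omega|)}>t\Big(\sum_i\xi_i^2\Big)^{1/2}\bigg\}\le4\sum_\omega e^{-t^2\log^2(2+|\omega|)/4}\le Ce^{-t^2(\log2)^2/8}.$$

By symmetrization, $nE\Delta(w^*)^2\le CE\xi_1^2$. Substituting $w^*$ in (2) proves part 1.

For part 2, write

$$\hat Eu-Eu=\frac1n\sum_i\hat w_i\{u(Y_i,X_i)-\psi_u(O_i)\}+\frac1n\sum_i\{\hat w_i-1_{\mathcal B}(O_i)\}\psi_u(O_i)+\frac1n\sum_i\{\psi_u(O_i)-E\psi_u\}.$$

The weights and $\kappa$ are functions of the pairs $(O_i,R_i)$. Given these pairs, (C1) shows that the first term has mean zero and variance at most $\kappa^2\|u\|_\infty^2/n$. By Lemma 1, the second term is at most $C\Delta(\hat w)\|u\|_{p_1}\le C\kappa n^{-1/2}\|u\|_{p_1}$ in absolute value. The third has mean zero and variance at most $\|u\|_\infty^2/n$. ∎

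### A.3 Proof of Theorem 1

By Lemma 2, $\kappa=O_p(1)$. It suffices to work on $\{\kappa\le\kappa_0\}$ for fixed $\kappa_0$, where also $n^{-1}\sum|\hat w_i|\le\kappa_0$.

Choose $\eta_0$ so that the closed $3\eta_0$-neighborhood of $\mathcal D$ lies in $\mathcal X$, and assume $\eta<\eta_0$. Let $\mathcal N$ be the $\eta_0$-neighborhood of $\mathcal D$. Let $\mathcal K$ be the product of the support of $a$ and the closed $2\eta_0$-neighborhood of $\mathcal D$. For a data-dependent function, $E$ integrates over a new copy of $(Y,X)$ only. For approaching laws, $E$ and $S^\perp$ refer to $P_n$, and limits refer to $P$.

*Step 1: A uniform bound.* Put $r=3p+2$. Let $\varepsilon_n$ be the supremum of $|(\hat E-E)u|$ over smooth $u$ supported in $\mathcal K$ with $\|u\|_{C^r}\le1$.

Take $\chi\in C_c^\infty(\mathcal Y\times\mathcal X)$ equal to 1 on $\mathcal K$. Each such $u$ equals $\sum_{\nu\in\mathbb Z^{1+p}}u_\nu\chi e_\nu$, with $|u_\nu|\le C\langle\nu\rangle^{-r}$. Since $s<(k+2)/2$, we have $p_1+\lceil s\rceil\le2p$, and so $\|\chi e_\nu\|_{p_1}\le C\langle\nu\rangle^{2p}$. Lemma 2, applied on the support of $\chi$, gives

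$$E[\varepsilon_n1\{\kappa\le\kappa_0\}]\le Cn^{-1/2}\sum_\nu\langle\nu\rangle^{2p-r}\le Cn^{-1/2}.$$

Hence $\varepsilon_n=O_p(n^{-1/2})$.

*Step 2: The population smoother.* Define $G,H,c_\tau,u_\tau$ by replacing $\hat E$ with $E$ in Section 2.3. Put $g_a(x)=\int a(y)g(y,x)\,dy$ and $g_\tau(x)=\int\phi_\tau(y,x)g(y,x)\,dy$. For $x\in\mathcal N$,

$$G(x)=\int K(z)U(z)U(z)^Tg_a(x+\eta z)\,dz .$$

Since $g_a$ is bounded below, so is the smallest eigenvalue of $G$. Also,

$$c_\tau(x')=\int g_\tau(x'-\eta z)\,U(0)^TG(x'-\eta z)^{-1}U(z)K(z)\,dz. \tag{A.1}$$

The functions $g_a$ and $g_\tau$ are bounded in $\|\cdot\|_{p_1+1}$. The same is then true of $G$, of $G^{-1}$ by Cramer's rule, and of $c_\tau$ by (A.1). Thus

$$\|u_\tau\|_{p_1+1}\le C. \tag{A.2}$$

As $n\to\infty$, $G\to g_aG_0$ uniformly, where $G_0=\int KUU^T$. Because $U(z)^TU(0)=1$, we have $U(0)^TG_0^{-1}\int UK=1$. Therefore

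$$c_\tau\to g_\tau/g_a\quad\text{uniformly in }x. \tag{A.3}$$

Placing derivatives on the kernel in $c_\tau(x')=\int g_\tau(x)H(x,x')\,dx$ also gives $\|u_\tau\|_{C^{r+1}}\le C\eta^{-r-1}$.

*Step 3: The estimated smoother.* Let $|F|_\eta=\max_{|\alpha|\le r}\eta^{|\alpha|}\sup_{\mathcal N}|\partial^\alpha F|$. This norm is submultiplicative up to a constant. Differentiating the kernel gives

$$|G|_\eta+|G^{-1}|_\eta\le C,\qquad |\hat G-G|_\eta\le C\varepsilon_n\eta^{-p-r}=o_p(1).$$

With probability tending to one, $\hat G$ is thus invertible on $\mathcal N$, with $|\hat G^{-1}|_\eta\le C$ and $|\hat G^{-1}-G^{-1}|_\eta\le C\varepsilon_n\eta^{-p-r}$. Now

$$(\hat c_\tau-c_\tau)(x')=(\hat E-E)\{\phi_\tau\hat H(X,x')\}+E\{\phi_\tau(\hat H-H)(X,x')\}.$$

After $j\le r+1$ derivatives in $x'$, each term is at most $C\varepsilon_n\eta^{-p-r-j}$. For the first term, use the definition of $\varepsilon_n$. For the second, use that $g$ is bounded on the window and the kernel is supported on a set of volume $O(\eta^p)$. Since $p+2r+1=7p+5$,

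$$\sup_\tau\|\hat u_\tau-u_\tau\|_{C^{r+1}}=O_p(n^{-1/2}\eta^{-7p-5})=O_p(\eta). \tag{A.4}$$

*Step 4: Directions in $S^\perp$.* Let $v\in S^\perp$ be a unit vector. By (C3), $q$ is bounded below on $\mathcal X$, so $\sigma_v$ has bounded derivatives of every order there. Put $\mathcal L_vu=\partial_vu+\sigma_vu$. By (1), $E\mathcal L_v\hat u_\tau=0$. Hence

$$v^T\hat\beta_\tau=(\hat E-E)\mathcal L_vu_\tau+(\hat E-E)\mathcal L_v(\hat u_\tau-u_\tau)-\hat E(\sigma_v\hat u_\tau). \tag{A.5}$$

By (A.2), $\|\mathcal L_vu_\tau\|_{p_1}\le C$. Lemma 2 and Fubini's theorem show that the square of the first term has $\tau$-integral $O_p(1/n)$. By Step 1 and (A.4), the second term is $O_p(n^{-1/2}\eta)$ uniformly in $\tau$.

For the third term, put $\tilde\sigma(x)=\hat E\{a(Y)\hat H(x,X)\sigma_v(X)\}$. Interchanging the two finite sums gives

$$\hat E(\sigma_v\hat u_\tau)=\hat E\{\phi_\tau(\sigma_v-\tilde\sigma)\}.$$

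By the definition of $\hat G$, every polynomial $T$ of degree less than $\ell$ satisfies $\hat E\{a(Y)\hat H(x,X)T(X)\}=T(x)$. Apply this to the Taylor polynomial of $\sigma_v$ at $x$, and use $|\hat H|\le C\eta^{-p}$. We obtain $\sup_{\mathcal D}|\tilde\sigma-\sigma_v|\le C\kappa_0\eta^{\ell-p}$, so the third term is at most $C\kappa_0^2n^{-1/2}$ in absolute value.

Summing over an orthonormal basis of $S^\perp$ yields

$$\operatorname{tr}(\Pi_{S^\perp}\hat M)=O_p(1/n). \tag{A.6}$$

*Step 5: Directions in $S$.* Write

$$\hat\beta_\tau-E\nabla_xu_\tau=(\hat E-E)\nabla_x\hat u_\tau+E\nabla_x(\hat u_\tau-u_\tau).$$

Steps 1–3 show that this is $O_p(\eta)$ uniformly in $\tau$. Moreover, $E\nabla_xu_\tau=E\nabla_x\phi_\tau-\int g_a\nabla c_\tau$.

The limit of $c_\tau$ need not be differentiable. However, by Plancherel's theorem, $\int F\nabla F'$ extends to a continuous bilinear form $[F,F']$ on $H^{1/2}\times H^{1/2}$. Because $s>1/2$, interpolation shows that a uniformly convergent sequence that is bounded in $C^s$ and has common compact support converges in $H^{1/2}$.

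Define

$$\zeta_\tau(x)=b(x)e^{\tau_1^Tx},\qquad \mu_{\tau_0}(x)=\frac{\int a(y)e^{\tau_0y}f(y\mid x)\,dy}{\int a(y)f(y\mid x)\,dy},$$

so that $g_\tau/g_a=\zeta_\tau\mu_{\tau_0}$. In the brackets below, $g_a$ and $\mu_{\tau_0}$ are multiplied by a function in $C_c^\infty(\mathcal X)$ that equals 1 near the closure of $\mathcal N$. By (A.2) and (A.3), $E\nabla_xu_\tau$ converges boundedly to

$$\beta_\tau=\int g_a\mu_{\tau_0}\nabla\zeta_\tau-[g_a,\zeta_\tau\mu_{\tau_0}]=-[\zeta_\tau g_a,\mu_{\tau_0}].$$

The last equality is the product rule, extended by continuity. Thus $\hat M\to M=\int\beta_\tau\beta_\tau^Td\tau$ in probability.

Suppose that $v\in S$ and $v^TMv=0$. By continuity, $v^T\beta_\tau=0$ for all $\tau$. For fixed $\tau_0$, the map $\zeta\mapsto v^T[\zeta bg_a,\mu_{\tau_0}]$ is a compactly supported distribution. Its Laplace transform is entire and vanishes on $[0,1]^p$, so the distribution is zero.

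Given $\zeta_0\in C_c^\infty(\mathcal D)$, let $\zeta$ run through mollifications of the $C^s$ function $\zeta_0/(bg_a)$. Then $\zeta bg_a\to\zeta_0$ in $H^{1/2}$, and hence $v^T[\zeta_0,\mu_{\tau_0}]=0$. This says that $\partial_v\mu_{\tau_0}=0$ on $\mathcal D$ in the sense of distributions. The continuous function $\mu_{\tau_0}$ is therefore constant on segments in $\mathcal D$ parallel to $v$.

This holds for every $\tau_0\in[0,1]$. By uniqueness of Laplace transforms, the density proportional to $a(y)f(y\mid x)$ is constant in $x$ on these segments. Condition (C4) forces $v=0$. Hence $M$ is positive definite on $S$, and $\hat\lambda_d$ converges in probability to a positive constant.

*Step 6: Conclusion.* By (A.6) and the Courant–Fischer theorem, $\hat\lambda_{d+1}=O_p(1/n)$ if $d<p$. Together with Step 5, this proves $P(\hat d=d)\to1$. On that event, $\hat M-\hat\lambda_d\Pi_{\hat S}$ is positive semidefinite. In the Frobenius norm,

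$$\|\Pi_{\hat S}-\Pi_S\|_F^2=2\operatorname{tr}(\Pi_{S^\perp}\Pi_{\hat S})\le2\operatorname{tr}(\Pi_{S^\perp}\hat M)/\hat\lambda_d=O_p(1/n).\qquad∎$$

### A.4 Proof of Theorem 2

*The base law and the alternative.* Let $q$ be the standard normal density. Let $T_1,\dots,T_k$ be the first $k$ coordinates of $X_1$, and let $T_{k+1},\dots,T_d$ be the first $d-k$ coordinates of $X_2$. Put $Z=T_d$, and let $W$ be coordinate $k+1$ of $X_1$.

Choose nonzero $a_1,\dots,a_d\in C_c^\infty(1/4,3/4)$ with disjoint supports, zero integrals, and $|a_j|\le1/4$. For $0<y<1$, set

$$f_0(y\mid x)=1+\sum_{j=1}^d a_j(y)\cos T_j .$$

Its central subspace $S_0$ is spanned by the coordinate directions of the $T_j$. With $\pi=1/2$, this law satisfies (C1)–(C4) for any window with $\mathcal Y=(0,1)$ and $a>0$ on $[1/4,3/4]$.

Let $\delta=n^{-\rho}$, and obtain $f_1$ from $f_0$ by replacing $\cos Z$ with $\cos(Z+\delta W)$. Its central subspace has the same $d$ and $k$, and lies at distance $\delta/(1+\delta^2)^{1/2}$ from $S_0$. For large $n$ this exceeds $2\delta/3$.

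Put $t_n=2(\log n)^{1/2}$ and $\theta=t_n\delta$, and define

$$A(O)=-a_d(Y)\,W1\{|W|\le t_n\}/t_n,\qquad f_*=f_0+\theta A\sin Z .$$

Then $|A|\le1/4$, and $f_*$ is a conditional density for large $n$. Taylor's formula gives $|f_1-f_*|\le\delta^2W^2+\delta|W|1\{|W|>t_n\}$. Under any common missingness probability, the squared Hellinger distance between the $n$-sample laws for $f_1$ and $f_*$ is therefore at most $Cn(\delta^4+\delta^2/n)$. This tends to zero because $\rho>1/4$.

In each part, we construct laws $P_\lambda$ with central subspace $S_0$ and missingness probabilities $\pi_\lambda$, indexed by independent uniform signs $\lambda$. Let $P^*_\lambda$ be the law determined by $(f_*,q,\pi_\lambda)$. We show that the mixtures over $\lambda$ of the $n$-sample observed-data laws of $P_\lambda$ and $P_\lambda^*$ have Hellinger distance tending to zero.

This suffices. Let $\mathcal P_n$ consist of the laws $P_\lambda$ and the laws $(f_1,q,\pi_\lambda)$. By the preceding bound and the triangle inequality, the mixtures over these two families have total variation distance tending to zero. An estimator with error below $\delta/3$ would distinguish them, so its two error probabilities sum to at least $1-o(1)$.

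*Part 1.* Put $L=(Y,T_1,\dots,T_k)$, $h=\theta^{1/s}$, and $j(L)=\lfloor L/h\rfloor$, taken coordinatewise. Choose $\varphi\in C_c^\infty((-1,2)^{k+1})$ that equals 1 on $[0,1]^{k+1}$ and integrates to zero in its first argument. Define

$$f_\lambda=f_0+\theta\sin Z\sum_j\lambda_j\varphi(L/h-j),\qquad \pi_\lambda=\tfrac12\{1+\lambda_{j(L)}A(O)\}.$$

The sum is over the $j\in\mathbb Z^{k+1}$ whose grid cubes meet $[1/4,3/4]\times\mathbb R^k$. Let $P_\lambda$ be determined by $(f_\lambda,q,\pi_\lambda)$.

For large $n$, $f_\lambda$ is a conditional density exceeding $1/2$. It is bounded in $C^s$, because $\theta h^{-s}=1$. It depends on $x$ only through the $T_j$ and is uniformly within $C\theta$ of $f_0$. Since $f_0$ varies by a fixed amount along every unit vector of $S_0$, the central subspace of $f_\lambda$ is $S_0$. Thus $\mathcal P_n$ has the stated properties.

Averaging over the signs gives

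$$E_\lambda(\pi_\lambda f_\lambda)=\tfrac12(f_0+\theta A\sin Z),\qquad E_\lambda\{(1-\pi_\lambda)f_\lambda\}=\tfrac12(f_0-\theta A\sin Z). \tag{A.7}$$

Under $P_\lambda^*$, both averages equal $f_*/2$. The complete-case densities therefore agree. The incomplete-case densities agree once $X_2$ is integrated out, because $E\sin Z=0$. So the two mixtures coincide for a single observation. In addition, $L$ has the same bounded density under every $P_\lambda$ and $P_\lambda^*$.

Condition on $L_1,\dots,L_n$, which are independent of $\lambda$. Call observation $i$ *isolated* if $|L_i-L_{i'}|_\infty\ge3h$ for all $i'\ne i$. An isolated observation involves signs that affect no other observation. Under either mixture it is thus independent of the rest, and by (A.7) its conditional law is the same under both.

For each remaining observation and each $\lambda$, the likelihood ratio of $P_\lambda$ to $P_\lambda^*$ is $1+O(\theta)$. The squared Hellinger distance is jointly convex, and it is subadditive over products. Between the two mixtures it is consequently at most

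$$C\theta^2\,E(\text{number of nonisolated observations})\le C\theta^2n^2h^{k+1}=Cn^2\theta^{2+(k+1)/s}. \tag{A.8}$$

This tends to zero because $\rho>2s/(2s+k+1)$.

*Part 2.* Now put $L=|W|$, $h=n^{-2}$, and $j(L)=\lfloor L/h\rfloor$. For $m\ge0$, let

$$A_m=A\{-2a_d(Y)\}^m,\qquad B_m=\sin Z\,\{(\cos Z)/2\}^m .$$

Then $\sum|A_m|\le1/2$ and $\sum|B_m|\le2$. Where $A\ne0$ we have $f_0=1+a_d(Y)\cos Z$, so $f_0\sum_mA_mB_m=A\sin Z$. Let $P_\lambda$ be determined by $f_0$ and

$$q_\lambda=q\Big\{1+\theta\sum_m\lambda_{m,j(L)}B_m\Big\},\qquad \pi_\lambda=\tfrac12\Big\{1+\sum_m\lambda_{m,j(L)}A_m\Big\}.$$

Each $B_m$ is odd in $Z$. Hence, for large $n$, $q_\lambda$ is a density within a factor of 2 of $q$, and $X_1$ remains standard normal. Given $T_1,\dots,T_d$, the variable $W$ is symmetric and the other coordinates are standard normal. The linearity condition therefore holds.

The identities (A.7) hold with $f_0q_\lambda/q$ in place of $f_\lambda$, and the likelihood ratio of $P_\lambda$ to $P_\lambda^*$ is again $1+O(\theta)$. The isolation argument applies unchanged. The bound corresponding to (A.8) is $C\theta^2n^2h=C\theta^2$, which tends to zero. ∎
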